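\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{lemma}[assumption]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GN}{\widetilde{G}_N}
\DeclareMathOperator{\Var}{Var}

\title{A direct proof of convergence for surrogate-based cross-entropy estimation in Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian inference with an expensive forward model is often carried out with a surrogate in place of that model. Li and Marzouk localize the surrogate by solving a cross-entropy problem, and their main theoretical result is that the estimated objective converges in mean square as the sample grows and the surrogate is refined. We derive this result by integrating one pointwise inequality, familiar from the proof of Korovkin's theorem. The argument keeps the original hypotheses and uses no convergence in probability, partition of the parameter space, or limit theorem for integrals. It also gives an explicit error bound at finite sample size and surrogate accuracy, which we evaluate for two classes of noise models.
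\end{abstract}

\section{Introduction}\label{s:intro}

An inverse problem asks for the inputs of a forward model, given noisy measurements of its outputs. Its Bayesian solution is a posterior distribution on those inputs \cite{Stuart}, usually explored by sampling. Since every sample calls for a model evaluation, a costly model is commonly replaced by a cheap approximation, such as a polynomial chaos expansion with respect to the prior \cite{MX}.

Li and Marzouk \cite{LM} proposed building the approximation over a distribution fitted to the posterior by the cross-entropy method \cite{RK}. The objective of this fit is estimated from finitely many samples of an inexact model, so it carries two errors. Their main result \cite[Proposition~3.3]{LM} says that the total error vanishes in mean square when the likelihood is bounded and uniformly continuous. The proof rests on a separate limit lemma for the likelihood, obtained by passing to convergence in probability and splitting the parameter space according to the size of the surrogate error.

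Related analyses tend to follow one of two routes. Quantitative results use Lipschitz-type estimates; examples are the posterior stability bounds of \cite{MX,Sprungk,Stuart} and, in rare event simulation, the stability bound for a smoothed cross-entropy update in \cite[Theorem~1]{GK}. Qualitative results use continuity and dominated convergence, as in \cite[\S3.2]{GO}. The first route is a direct computation, but it appears to need more regularity than is assumed in \cite{LM}.

We observe that no extra regularity is needed. A bounded, uniformly continuous function obeys a Lipschitz-type inequality up to an arbitrarily small additive constant, and that constant is unchanged by integration against a probability density. This device is classical. It drives the standard proof of Korovkin's theorem \cite{Korovkin}, for which see \cite[proof of Theorem~3.2]{Altomare}, and it appears in global optimization as $\varepsilon$-Lipschitz continuity \cite{Vanderbei}. Our contribution is to apply it to the estimator of \cite{LM}, where it reduces the convergence proof to one chain of inequalities and makes the result quantitative.

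Section~\ref{s:review} recalls the estimator. Section~\ref{s:conv} gives the complete proof, compares it with earlier arguments, and examines the sharpness of the bound. Two examples follow in Section~\ref{s:examples}, and Section~\ref{s:concl} closes with the scope of the result.

\section{Bayesian inference and the cross-entropy objective}\label{s:review}

Consider parameters $y\in\R^{n_y}$ with prior density $\pi$, a forward model $G:\R^{n_y}\to\R^{n_d}$, and a likelihood $L:\R^{n_d}\to[0,\infty)$. All functions are Borel measurable, and $|\cdot|$ is the Euclidean norm. With data $d$ and additive noise, $L(g)$ is the noise density at $d-g$, possibly raised to a fixed tempering power $1/\lambda$. The posterior density $\pi^*$ is proportional to $L(G(y))\pi(y)$.

The cross-entropy method fits a density $p(y;v)$ to $\pi^*$ by minimizing $\mathcal{D}_{\mathrm{KL}}(\pi^*\|\,p(\cdot\,;v))$ over the parameter $v$, or equivalently by maximizing $\int L(G(y))\ln p(y;v)\,\pi(y)\,dy$. Given a biasing density $q$ that is positive wherever this integrand is nonzero, the objective takes the form
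\begin{equation}\label{e:D}
D(v)=\E_q\bigl[h\,L(G)\bigr],\qquad h(y):=\frac{\pi(y)}{q(y)}\ln p(y;v),
\end{equation}
where $\E_q$ denotes integration against $q$. Replacing $G$ by a surrogate $\GN$ and drawing independent samples $y^{(1)},\dots,y^{(M)}$ from $q$ gives the estimator
\begin{equation}\label{e:Dhat}
\hat D_N(v)=\frac1M\sum_{m=1}^M h(y^{(m)})\,L\bigl(\GN(y^{(m)})\bigr).
\end{equation}
In \cite{LM}, $\GN$ is a polynomial chaos approximation of order $N$. Here, as in the remark that ends \cite[\S3.3]{LM}, it may be any deterministic approximation of $G$.

\section{Convergence analysis}\label{s:conv}

\subsection{Mean-square convergence}

Fix $v$. Let $S$ be the set of all values taken by $G,\widetilde G_1,\widetilde G_2,\dots$ on $\{q>0\}$, and put
\[
H:=\|h\|_{L^2_q},\qquad \eta_N:=\|\GN-G\|_{L^2_q},\qquad\text{where }\ \|f\|_{L^2_q}^2=\E_q|f|^2 .
\]
The following conditions are those of \cite[Assumption~3.1]{LM}.

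\begin{assumption}\label{a:1}\leavevmode
\begin{enumerate}
\item[(a)] $H<\infty$.
\item[(b)] On $S$, the function $L$ is uniformly continuous and $0\le L\le B$ for some constant $B$.
\end{enumerate}
\end{assumption}

The limit \eqref{e:limit} below is \cite[Proposition~3.3]{LM}. There the expectation $\E$ over the samples is written as a squared $L^2_q$ norm, and the hypothesis $\eta_N\to0$ is stated in the accompanying lemma and again after the proof.

\begin{proposition}\label{p:main}
Under Assumption~\ref{a:1}, for each $\varepsilon>0$ there is a constant $K$ such that
\begin{equation}\label{e:bound}
\E\bigl[(\hat D_N(v)-D(v))^2\bigr]\le H^2\Bigl(\frac{B^2}{M}+\varepsilon+K\eta_N^2\Bigr)
\end{equation}
for all $M$ and all $N$ with $\eta_N<\infty$. In particular, if $\eta_N\to0$, then
\begin{equation}\label{e:limit}
\lim_{M,N\to\infty}\E\bigl[(\hat D_N(v)-D(v))^2\bigr]=0 .
\end{equation}
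\end{proposition}

\begin{proof}
Choose $\delta>0$ so that $(L(a)-L(b))^2\le\varepsilon$ whenever $a,b\in S$ and $|a-b|\le\delta$, and set $K=B^2/\delta^2$. For the remaining pairs, $(L(a)-L(b))^2\le B^2\le K|a-b|^2$. Hence
\begin{equation}\label{e:point}
(L(a)-L(b))^2\le\varepsilon+K|a-b|^2\qquad\text{for all }a,b\in S.
\end{equation}
Mean-square error is variance plus squared bias, and the terms of \eqref{e:Dhat} are independent and identically distributed, so
\begin{align*}
\E\bigl[(\hat D_N(v)-D(v))^2\bigr]
&=\frac1M\Var_q\bigl[h\,L(\GN)\bigr]+\Bigl(\E_q\bigl[h\,(L(\GN)-L(G))\bigr]\Bigr)^2\\
&\le\frac{H^2B^2}{M}+H^2\,\E_q\bigl[(L(\GN)-L(G))^2\bigr]\\
&\le H^2\Bigl(\frac{B^2}{M}+\varepsilon+K\eta_N^2\Bigr).
\end{align*}
The second line uses $|h\,L(\GN)|\le B|h|$ and the Cauchy--Schwarz inequality, and the third uses \eqref{e:point}. If $\eta_N\to0$, the last expression tends to $H^2\varepsilon$ as $M,N\to\infty$. Since $\varepsilon$ is arbitrary, \eqref{e:limit} follows.
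\end{proof}

The computation proves \eqref{e:bound} for every pair $\varepsilon,K\ge0$ that satisfies \eqref{e:point}. The parameter $v$ enters only through $H$, so \eqref{e:limit} is uniform over any set of parameters on which $H$ is bounded.

\subsection{Comparison with earlier arguments}

The variance formula and the Cauchy--Schwarz step are also used in \cite{LM}. What we remove is the limiting argument around them. In \cite[Lemma~3.2 and Appendix]{LM}, $L^2_q$ convergence is weakened to convergence in probability, a threshold for $N$ is selected, and the parameter space is divided into two sets depending on $N$. Separate estimates on the two sets then recover $L^2_q$ convergence, now for the likelihood. Finally, limits in $M$ and in $N$ are taken separately and joined through an intermediate objective. Above, the distinction between near and far is made once, for pairs of points, before any measure or index is involved. The hypothesis on $\eta_N$ is used exactly as given, and the joint limit is read off from a single bound.

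One could also obtain the lemma of \cite{LM} in the textbook way: from every subsequence of $(\GN)$ extract a further one converging almost everywhere, apply dominated convergence, and return to the full sequence. That argument has the merit of needing only continuity of the bounded function $L$. However, it relies on two limit theorems of measure theory and provides no error bound. The proof above needs neither theorem.

\subsection{Rates and sharpness}

Nothing in the rest of the paper is needed for Proposition~\ref{p:main}; we record what else its proof gives. As in quantitative forms of Korovkin's theorem \cite{SM}, a rate follows by tuning $\delta$. Let
\[
\omega(\delta):=\sup\{|L(a)-L(b)|:a,b\in S,\ |a-b|\le\delta\}.
\]
Then \eqref{e:point} holds with $\varepsilon=\omega(\delta)^2$ and $K=B^2/\delta^2$. For $0<\eta_N<\infty$, the choice $\delta=\sqrt{\eta_N}$ yields
\begin{equation}
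\E\bigl[(\hat D_N(v)-D(v))^2\bigr]\le H^2\Bigl(\frac{B^2}{M}+\omega(\sqrt{\eta_N})^2+B^2\eta_N\Bigr).
\end{equation}
Other pairs $(\varepsilon,K)$ may do better. The next lemma shows that the best pair gives exactly the worst-case squared bias, when nothing is known about the surrogate beyond its range and its $L^2_q$ error.

\begin{lemma}\label{l:sharp}
Fix $\eta>0$ and a nonempty set $S$ on which $0\le L\le B$. There are $\varepsilon,K\ge0$ satisfying \eqref{e:point} for which
\[
\sup\,\bigl(\E[\hat D_N(v)]-D(v)\bigr)^2=\varepsilon+K\eta^2 ,
\]
where the supremum runs over all densities $\pi,q,p$ with $H=1$ and all $S$-valued maps $G,\GN$ with $\eta_N\le\eta$.
\end{lemma}

The proof is given in Appendix~\ref{s:app}.

\section{Examples}\label{s:examples}

For a specific noise model, the only task is to find constants in \eqref{e:point}. We do this for one smooth and one nonsmooth case.

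\subsection{Gaussian noise}

Both test problems in \cite{LM} have independent Gaussian measurement errors with a common variance $\sigma^2$. The tempered likelihood is then
\[
L(g)=B\exp\bigl(-|d-g|^2/(2s^2)\bigr),\qquad s^2=\lambda\sigma^2 .
\]
At distance $r$ from $d$, its gradient has norm $Brs^{-2}\exp(-r^2/(2s^2))$, which is largest at $r=s$. Thus \eqref{e:point} holds with $\varepsilon=0$ and $K=B^2/(\mathrm{e}s^2)$, and
\begin{equation}
\E\bigl[(\hat D_N(v)-D(v))^2\bigr]\le H^2B^2\Bigl(\frac1M+\frac{\eta_N^2}{\mathrm{e}\lambda\sigma^2}\Bigr).
\end{equation}
The surrogate error is measured against the tempered noise level $\sigma\sqrt\lambda$, and the two terms balance when $\eta_N^2=\mathrm{e}\lambda\sigma^2/M$.

\subsection{Noise with a H\"older continuous density}

Suppose that $0\le L\le B$ and $|L(a)-L(b)|\le C|a-b|^\alpha$ with $0<\alpha<1$. Scalar noise with a semicircular density is an instance, with $\alpha=1/2$. Let $0<\eta_N<\infty$. The concave function $t\mapsto t^\alpha$ lies below its tangent at $t=\eta_N^2$, so \eqref{e:point} holds with $\varepsilon=(1-\alpha)C^2\eta_N^{2\alpha}$ and $K=\alpha C^2\eta_N^{2\alpha-2}$. Therefore
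\begin{equation}
\E\bigl[(\hat D_N(v)-D(v))^2\bigr]\le H^2\Bigl(\frac{B^2}{M}+C^2\eta_N^{2\alpha}\Bigr).
\end{equation}

\section{Conclusions}\label{s:concl}

The convergence result of Li and Marzouk follows, under its original hypotheses, from inserting the inequality \eqref{e:point} into the bias--variance identity. The same computation bounds the error at finite $M$ and $N$.

Like the original result, ours concerns the objective within one iteration of the adaptive algorithm, with the biasing density and tempering parameter held fixed. Following the maximizers through several iterations, or choosing the tempering parameter from the same samples that estimate the objective, would require further analysis, for which \eqref{e:bound} may be a useful starting point.

\appendix
\section{Proof of Lemma~\ref{l:sharp}}\label{s:app}

We use a concave majorant of a modulus of continuity, a standard tool in approximation theory \cite[Chapter~2]{DL}. For $t\ge0$, let $\Omega(t)$ be the supremum of $\int_0^1(L(a(y))-L(b(y)))^2\,dy$ over step functions $a,b:[0,1]\to S$ with $\int_0^1|a-b|^2\,dy\le t$. This function is nondecreasing and takes values in $[0,B^2]$. It is also concave, because rescaling two pairs of step functions to adjacent intervals of lengths $\theta$ and $1-\theta$ forms the corresponding convex combination of both integrals.

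Consequently $\Omega$ has a supporting line at $\eta^2$: there are $\varepsilon,K\ge0$ with $\Omega(t)\le\varepsilon+Kt$ for all $t\ge0$ and equality at $t=\eta^2$. Taking $a$ and $b$ constant shows that this pair satisfies \eqref{e:point}. By the bias estimate in the proof of Proposition~\ref{p:main}, the supremum in the lemma is at most $\varepsilon+K\eta^2=\Omega(\eta^2)$.

For the reverse inequality we may assume $\Omega(\eta^2)>0$. Let $\pi=q$ be uniform on $[0,1]$, and take any pair $a,b$ admissible for $t=\eta^2$ such that $f:=L(a)-L(b)$ has nonzero norm. After exchanging $a$ and $b$ on some steps, we have $f\ge0$. Define $p=\exp(-f/\|f\|_{L^2_q})\le1$ on $[0,1]$, and spread the remaining probability uniformly over $(1,2]$. Then $h=-f/\|f\|_{L^2_q}$, so $H=1$. With $\GN=a$ and $G=b$, the squared bias is $(\E_q[hf])^2=\|f\|_{L^2_q}^2$. The supremum of this quantity over such pairs is $\Omega(\eta^2)$. \hfill$\square$

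\end{document}
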